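# On a Short Proof of Pearson's Variable Metric Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pearson's general variable metric theorem concerns four algorithms for minimizing a strictly convex quadratic in $n$ variables. With exact line searches and a symmetric positive definite initial metric, each reaches the minimum in at most $n$ steps, and each produces the inverse hessian if all $n$ steps are taken.

A short self-contained proof is given. One inequality shows at once that the direction is nonzero, that the step is nonzero, and that the step is independent of its predecessors. The theory of conjugate directions is not used, and conjugacy is obtained afterward as a corollary.

## 1. INTRODUCTION

### General

The function to be minimized is

$$f(x)=\tfrac12x'Ax+b'x+c \tag{1}$$

where $A$ is a real symmetric positive definite matrix of order $n$. Its gradient $Ax+b$ vanishes only at the minimizer $x^*$.

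Variable metric methods, which originate with Davidon¹ and with Fletcher and Powell,² search along $H_i'g_i$, where $g_i$ is the current gradient and $H_i$ estimates $A^{-1}$. Pearson³ constructed four such estimates in closed form, one of them the Fletcher-Powell-Davidon matrix. His Theorem 2 states that all four give termination within $n$ steps. Other families were studied by Broyden,⁴ Huang,⁵ and Adachi,⁶ and a survey is given by Ozawa and Yanai.⁷

Pearson proves in turn that the direction is nonzero, that the step is nonzero, and, by way of conjugacy, that the steps are independent. The proof below keeps his induction hypothesis but replaces these three arguments by one observation: the gradient is orthogonal to every old step and is not orthogonal to the new direction. The required inequality is proved in Sec 2 and the theorem in Sec 3. Earlier proofs are compared in Sec 4.

### Notation

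A prime denotes transposition. At stage $i$:

- $x_i$ is the point reached, and $g_i=Ax_i+b$.
- $d_i=H_i'g_i$ is the direction of search.
- $s_i=x_{i+1}-x_i=\alpha_id_i$, and $y_i=g_{i+1}-g_i=As_i$.
- $S_i=[s_0,\ldots,s_{i-1}]$, and $Y_i=[y_0,\ldots,y_{i-1}]=AS_i$.

$R$ is a fixed symmetric positive definite matrix. The matrices $S_0$ and $Y_0$ have no columns, and empty sums are zero.

## 2. PROPERTIES OF THE METRIC

This section concerns a single matrix and makes no reference to the iteration.

### Definition

Let $S$ be an $n\times i$ matrix of rank $i$, and let $Y=AS$. Choose weights $M$ and $N$, each equal to $R$ or to $A^{-1}$. Since $Y$ has rank $i$, the matrices

$$Y^*=(Y'MY)^{-1}Y'M,\qquad Y^{**}=(Y'NY)^{-1}Y'N \tag{2}$$

exist. Pearson's metric is

$$H=SY^*+R(I-YY^{**}) \tag{3}$$

which is $R$ when $i=0$. Since $Y^*Y=Y^{**}Y=I$, it satisfies $HY=S$, that is,

$$HAS=S \tag{4}$$

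**Lemma 1.** If $S'g=0$ and $g\neq0$, then $g'Hg>0$.

Proof: Write $g=u+Yw$ with $w=Y^{**}g$. If $N=A^{-1}$, then $w=0$, because $Y'Ng=S'g=0$. If $N=R$, then $Y'Ru=0$ by Eq 2. Either way $w'Y'Ru=0$, so Eq 3 and $g'S=0$ give

$$g'Hg=g'Ru=u'Ru \tag{5}$$

Finally $u\ne0$, because $g'A^{-1}u=g'A^{-1}g-g'Sw=g'A^{-1}g>0$. ∎

## 3. VARIABLE METRIC ALGORITHMS

Lemma 1 makes each step add a dimension to the space searched, and Eq 4 keeps the gradient orthogonal to that space.

### Theorem 1, Pearson's General Variable Metric Algorithm

Let $A$ and $R$ be symmetric positive definite, and let $x_0$ be arbitrary. At stage $i=0,1,\ldots$ form $H_i$ from $S_i$ and $Y_i$ by Eqs 2 and 3, with each of $M$ and $N$ equal to $R$ or $A^{-1}$. Stop if $d_i=H_i'g_i=0$. Otherwise take $x_{i+1}=x_i+\alpha_id_i$, where

$$f(x_i+\alpha_id_i)=\min_{\alpha\in\mathbb R}f(x_i+\alpha d_i) \tag{6}$$

Then $H_i$ exists at every stage reached, and the algorithm stops at a stage $k\le n$ with $g_k=0$ and $x_k=x^*$. If $k=n$, then $H_n=A^{-1}$.

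Proof: The claim is that at every stage reached

$$\operatorname{rank}S_i=i,\qquad S_i'g_i=0 \tag{7}$$

This is vacuous for $i=0$. Assume it at stage $i$, so that $H_i$ exists. If $g_i=0$, the algorithm stops.

If $g_i\ne0$, Lemma 1 gives $d_i'g_i=g_i'H_ig_i>0$. Thus $f$ has nonzero slope along $d_i$, and a step with $\alpha_i\neq0$ is taken. The vector $g_i$ is orthogonal to the columns of $S_i$ but not to $s_i$, so $S_{i+1}$ has rank $i+1$. Moreover, $s_i'g_{i+1}=0$ by Eq 6, and by the transpose of Eq 4,

$$S_i'g_{i+1}=S_i'g_i+\alpha_iS_i'AH_i'g_i=(1+\alpha_i)S_i'g_i=0 \tag{8}$$

Hence Eq 7 holds at stage $i+1$.

The algorithm therefore stops exactly when the gradient vanishes. If stage $n$ is reached, $S_n$ is invertible, so Eq 7 gives $g_n=0$ and Eq 4 gives $H_n=A^{-1}$. ∎

Three companion results of Pearson's paper follow under the same hypotheses.

**Corollary 1.1.** The steps are conjugate with respect to $A$.

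Proof: By Eqs 7 and 8, $S_i'As_i=S_i'(g_{i+1}-g_i)=0$. ∎

**Corollary 1.2.** Let the algorithm be restarted at stage $r$ with any $n\times r$ matrix $S_r$ of rank $r$ such that $S_r'g_r=0$, and with $Y_r=AS_r$. Then it reaches $x^*$ within $n-r$ further steps.

Proof: Begin the induction at $i=r$. ∎

**Corollary 1.3.** The projected gradient algorithm (Pearson's Theorem 1) applies Eq 6 with $d_i=G_ig_i$, where

$$G_i=R-RY_i(Y_i'RY_i)^{-1}Y_i'R$$

It stops at $x^*$ at a stage $k\le n$, and $G_k=0$ if and only if $k=n$.

Proof: For $N=R$, Eq 3 reads $H_i=S_iY_i^*+G_i$ with $G_i$ symmetric. Then Eq 7 gives $H_i'g_i=G_ig_i$, so the two algorithms take the same steps. The null space of $G_k=R(I-Y_kY_k^{**})$ is the range of $Y_k$, which has dimension $k$. ∎

## 4. COMPARISON WITH EARLIER PROOFS

Pearson's own proof is the closest to this one, and it is the shortest earlier proof known to me that covers all four algorithms. Table 1 compares the two inductive steps.

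**TABLE 1. Arguments Used in the Inductive Step**

| Assertion | Pearson³ | Sec 3 |
|---|---|---|
| $d_i\neq0$ | Expand $H_i'g_i$, characterize when it vanishes, and exclude this for each weight | $d_i'g_i>0$ |
| $\alpha_i\ne0$ | Step-length formula and an identity for each weight, one relying on the preceding row | $d_i'g_i>0$ |
| The rank increases | Conjugacy, then arguments by contradiction for $Y_{i+1}$ and $S_{i+1}$ | $d_i'g_i>0$ |
| $S_{i+1}'g_{i+1}=0$ | Conjugacy and his Lemma 2 | Eqs 6 and 8 |

The hypothesis in Eq 7 is Pearson's, as is the use of Eq 4 to preserve orthogonality. Equation 5 is a common form of his two expressions for $g_i'H_i'g_i$. The saving has two sources. Written in terms of $u$, that quantity is seen to be positive without computing the direction or first proving it nonzero. Its positivity then gives the rank by the elementary triangular test for independence, so no separate rank argument remains.

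The argument of Fletcher and Powell² treats one of the four algorithms, in recursive form. It uses positive definiteness of $H_i$ on the whole space together with an induction on conjugacy. Lemma 1 requires no symmetry of $H$ and asserts positivity only on the null space of $S'$.

Kolda, O'Leary, and Nazareth⁸ and Forsgren and Odland⁹ characterize quasi-Newton methods whose directions are parallel to those of the conjugate gradient method. That approach identifies the iterates, but as a route to Theorem 1 it requires both a verification of parallelism and the theory of conjugate gradients.

Proving termination by a dimension count without conjugacy also has precedents. O'Leary¹⁰ uses nested subspaces for Broyden's unsymmetric method, and Vavasis¹¹ uses shrinking invariant subspaces for a different secant method.

## 5. CONCLUSIONS

For a strictly convex quadratic with exact line searches, Pearson's theorem follows from two facts about the metric: $HAS=S$, and $g'Hg>0$ for nonzero $g$ orthogonal to the columns of $S$. Both are read directly from its definition. The theorem and the induction hypothesis remain Pearson's, and the contribution here is the shorter deduction. Appendix A, which the proof does not need, examines how far the restriction on the weights can be relaxed.

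## Appendix A. OTHER WEIGHTS

The proof uses $Y^*$ only through $Y^*Y=I$, so $M$ may be any symmetric positive definite matrix. For any symmetric positive definite $N$ and any $g$ with $S'g=0$, Eq 3 gives

$$d=H'g=Rg-NYp,\qquad p=(Y'NY)^{-1}Y'Rg \tag{9}$$

### Mixtures of the Two Weights

Let $N=\theta R+(1-\theta)A^{-1}$ with $0\le\theta\le1$, and put $z=g-\theta Yp$. Then $d=Rz-(1-\theta)Sp$, and $Y'd=S'g=0$ by Eq 4. Hence

$$g'Hg=g'd=z'd=z'Rz+\theta(1-\theta)(Sp)'A(Sp)$$

If $g\neq0$, then $z\ne0$, because $g'A^{-1}z=g'A^{-1}g$. Thus Lemma 1, and with it Theorem 1, holds for all these weights.

### Failure for an Arbitrary Weight

Take $R=I$, $b=0$, and

$$A=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad N=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad x_0=\begin{pmatrix}2\\-1\end{pmatrix}$$

Both matrices are positive definite. Here $g_0=(1,0)'$, $\alpha_0=-1$, $g_1=(0,-1)'$, and $y_0=(-1,-1)'$. Since $Ny_0=g_1$, Eq 9 gives $p=1$ and $d_1=0$, although $g_1\ne0$. Some restriction on $N$ is therefore necessary.
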